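# Pointwise Convergence and Divergence of Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth and strongly convex loss, the iterates of gradient tree boosting converge in $L^2$. We ask whether the prediction at a given point converges too, and find that the answer depends on the number of covariates. With one covariate, convergence holds almost everywhere for every distribution, by a maximal inequality whose constant depends neither on the distribution nor on the step size. With two or more, there is a distribution with a binary response and a continuous regression function for which least squares boosting oscillates between $-\infty$ and $+\infty$ at almost every point, whatever the tree size and the step size. The early-stopped estimate does the same as the sample size grows, so tree boosting is not universally pointwise consistent. In any dimension, divergence is excluded once the excess risk decays slightly faster than $1/\log^2t$.

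## 1 Introduction

Gradient boosting (Mason et al., 2000; Friedman, 2001) builds a predictor by repeatedly adding a multiple of the tree that best matches the negative gradient of a convex risk. Its theory has grown along two lines. Statisticians have studied the population algorithm (Breiman, 2004) and shown that early stopping gives consistent estimates (Zhang and Yu, 2005; Bühlmann, 2006). In approximation theory, where the least squares version is called matching pursuit, convergence is due to Jones (1987), rates to DeVore and Temlyakov (1996), and the sharpness of the best exponent for unit steps to Klusowski and Siegel (2025). Biau and Cadre (2017) placed two standard forms of the method in one framework, in which the law of the data is arbitrary and the iterations never stop. Their Corollaries 3.1 and 3.2 give convergence of the iterates $F_t$ in $L^2$.

These results describe averages over the covariates. A model, however, is used one point at a time, and convergence in $L^2$ does not prevent a small region of large errors from visiting every point infinitely often. Does $F_t(x)$ converge for almost every $x$? For Fourier series, this is the question answered by Carleson's theorem. To our knowledge, it has not been raised for boosting.

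The closest results concern orthonormal dictionaries, for which matching pursuit simply sums an expansion in decreasing order of its coefficients. Such sums converge almost everywhere for wavelets (Tao, 1996) and can diverge for the trigonometric system (Körner, 1996). Trees form a redundant dictionary, and no such description of the iterates is available. Limit theorems for the predictions exist for randomized variants of boosting (Zhou and Hooker, 2022; Dombry and Duchamps, 2026), and a single greedy tree is known to behave poorly at certain points (Cattaneo et al., 2022).

Section 2 recalls the two algorithms of Biau and Cadre. In Section 3 we prove almost everywhere convergence in three situations:

- one covariate, with no further condition;
- stumps, when the dependence between the covariates is bounded;
- arbitrary weak learners, when the risk converges at a logarithmic rate.

Section 4 shows that, with two or more covariates, the iterates can be unbounded almost everywhere. Distribution-free pointwise convergence therefore holds if and only if there is one covariate. Section 5 carries the counterexample over to boosting computed from a sample.

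Several tools are borrowed. Lemma 3.1 is a reverse Hölder argument in the manner of Gehring (1973), and Theorem 3.3 adapts the Rademacher–Menshov chaining. The counterexample starts from a divergent rearrangement of the Haar system, of the type due to Ulyanov and Olevskii (see Kashin and Saakyan, 1989). It uses the link between Haar functions and diamond graphs (Dilworth et al., 2020), and is related in spirit to the divergent two-parameter martingale of Dubins and Pitman (1980).

## 2 Gradient boosting

### 2.1 Mathematical context

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, whose law may be an empirical measure. We write $\mu$ for the law of $X$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. The risk is $C(F)=\mathbb E\psi(F(X),Y)$, where $\psi\ge0$ is convex in its first argument, with subgradient $\xi$. The following assumptions, implied by those of Biau and Cadre (2017), hold throughout.

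**A₁.** $\mathbb E\psi(0,Y)<\infty$ and $\mathbb E\xi(0,Y)^2<\infty$.

**A₂.** Each $\psi(\cdot,y)$ is $\alpha$-strongly convex, with $\alpha>0$.

**A₃.** Almost surely, $z\mapsto\mathbb E(\xi(z,Y)\mid X)$ is $L$-Lipschitz.

The gradient is $\nabla C(F)(x)=\mathbb E(\xi(F(x),Y)\mid X=x)$. For $F,G\in L^2(\mu)$,
$$\frac\alpha2\|G-F\|^2\le C(G)-C(F)-\langle\nabla C(F),G-F\rangle\le\frac L2\|G-F\|^2,\tag{1}$$
$$\nabla C(G)-\nabla C(F)=\theta\cdot(G-F)\quad\text{for a function }\theta\text{ with values in }[\alpha,L].\tag{2}$$
The least squares loss is $\psi(z,y)=(y-z)^2/2$, for which $\alpha=L=1$.

A *tree* is a function that is constant on the leaves of a binary partition with axis-parallel cuts and at most $k$ leaves, where $k\ge2$ is fixed. For $k=2$ it is a *stump*. A cut may assign its boundary to either side, so the leaves are *rectangles*, that is, products of intervals. The letter $K$ denotes constants that may change from line to line.

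### 2.2 Two algorithms

Given a symmetric set $\mathscr D$ of unit vectors in $L^2(\mu)$, put $\|g\|_*=\sup_{f\in\mathscr D}\langle g,f\rangle$. Let $\|u\|_{\mathscr D}$ be the infimum of $\sum|\beta_i|$ over finite representations $u=\sum\beta_if_i$ with $f_i\in\mathscr D$. Both algorithms start at $F_0=0$ and iterate
$$r_t=-\nabla C(F_t),\qquad\rho_t=\|r_t\|_*,\qquad f_t\in\arg\max_{f\in\mathscr D}\langle r_t,f\rangle,\qquad F_{t+1}=F_t+w_tf_t.$$

**Algorithm 1.** $\mathscr D$ consists of the trees with values $\pm1$, and $w_t=\min(w_{t-1},\rho_t/(2L))$, with $w_{-1}>0$ arbitrary.

**Algorithm 2.** $\mathscr D$ consists of all trees of norm one, and $w_t=\nu\rho_t$, with $0<\nu\le1/L$. Equivalently, one fits a tree to $r_t$ by least squares and adds $\nu$ times the fit.

As in Biau and Cadre (2017), the maximization is exact. Ties may be broken in any way. Let $\bar F$ be the minimizer of $C$ on the closed span of $\mathscr D$, and set
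$$\Delta_t=C(F_t)-C(\bar F),\qquad e_t=w_t\rho_t.$$
Then $\|F_t-\bar F\|^2\le2\Delta_t/\alpha$, and $\Delta_t\to0$ by technical Lemma 6.1. If $\rho_t=0$, the iterates equal $\bar F$ from time $t$ on.

**Lemma 2.1.** *One has $e_t\le2(\Delta_t-\Delta_{t+1})$ and $\rho_{t+1}\le2\rho_t$. Moreover, for $s<t$,*
$$\frac12\sum_{i=s}^{t-1}e_i+\frac\alpha2\|F_t-F_s\|^2\le\rho_s\sum_{i=s}^{t-1}w_i.\tag{3}$$

*Proof.* Since $Lw_t\le\rho_t$, the first claim follows from the upper bound in (1), and the second from $\|r_{t+1}-r_t\|\le Lw_t$. The lower bound in (1) gives
$$\Delta_s-\Delta_t+\frac\alpha2\|F_t-F_s\|^2\le\langle r_s,F_t-F_s\rangle\le\rho_s\sum_{i=s}^{t-1}w_i,$$
which implies (3). ∎

## 3 Almost everywhere convergence

### 3.1 One covariate

**Theorem 3.1.** *Let $d=1$. There is a universal constant $K$ such that, for both algorithms, all $T\ge0$ and all $\varepsilon>0$,*
$$\mu\Big(\sup_{t\ge T}|F_t-\bar F|>\varepsilon\Big)\le K\,\frac{kL}{\alpha^2}\,\frac{\Delta_T}{\varepsilon^2}.$$
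*In particular, $F_t\to\bar F$ $\mu$-almost everywhere.*

For least squares, the whole future of the algorithm thus obeys, up to a factor of order $k$, the bound that Chebyshev's inequality gives for the single iterate $F_T$.

The idea is that $r_t$ has small averages on intervals above a scale set by $\rho_t$, while most points see little oscillation of $F_t$ below that scale. The difficulty is that $\rho_t$ need not decrease. The next lemma shows that little progress is made while it is far above its running minimum. Considering only times with $\rho_t>0$, put
$$\lambda_t=\min_{s\le t}\rho_s,\qquad q_t=\rho_t/\lambda_t,\qquad\Sigma(h)=\sum_{t:\,q_t>h}e_t.$$

**Lemma 3.1.** *For every $d$ and every $h\ge1$, $\Sigma(8h)\le\frac67\Sigma(h)$.*

*Proof.* Let $J$ be a maximal run of consecutive times with $q_t>h$. Its first element $s$ is positive, because $q_0=1$. On $J$ we have $\lambda_t=\lambda_{s-1}$, and $\rho_s\le2\rho_{s-1}\le2h\lambda_{s-1}$. By (3),
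$$\sum_{t\in J}e_t\le4h\lambda_{s-1}\sum_{t\in J}w_t=4h\sum_{t\in J}\frac{e_t}{q_t}.$$
Summing over the runs gives $\Sigma(h)\le4(\Sigma(h)-\Sigma(8h))+\frac12\Sigma(8h)$. Since $\Sigma(h)\le2\Delta_0<\infty$, this is the claim. ∎

*Proof of Theorem 3.1.* We use only (1), (2) and Lemma 2.1, so we may shift time and take $T=0$, with $F_0$ no longer zero. Through the quantile function of $X$, we regard functions of $X$ as functions on $(0,1)$ with Lebesgue measure. Let $\mathscr M$ be the uncentered Hardy–Littlewood maximal operator on $(0,1)$, which is bounded on $L^2$.

For $j\ge0$, let $S_j=\{s:q_s>8^j/2\}$. The set $S_0$ contains all times, and Lemma 3.1 gives
$$\sum_{s\in S_j}e_s\le3(6/7)^j\Delta_0.\tag{4}$$
Fix $a>0$ and put $a_j=a(6/7)^{j/2}$. With the functions $\operatorname{osc}_\eta f$ of technical Lemma 6.2, define
$$W=\sum_{j\ge0}\sum_{s\in S_j}w_s\operatorname{osc}_{\rho_s/a_j}f_s.$$
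By that lemma and (4),
$$\int_0^1W\le12k\sum_{j\ge0}\frac1{a_j}\sum_{s\in S_j}e_s\le\frac{Kk\Delta_0}a.\tag{5}$$

Now fix $t$ with $\rho_t>0$, and let $t_j$ be the last time $s\le t$ with $q_s\le8^j$. Then $t_j=t$ for large $j$, and $\lambda_s$ has a constant value $\lambda$ on $[t_0,t]$. We split $F_t-F_0$ at the times $t_j$.

For $s<t_0$ we have $\rho_s\ge\lambda=\rho_{t_0}$. In view of (2), Lemma 6.2 applies with $g=-r_{t_0}$, $h=r_0$ and $\eta=\lambda/a$. It yields
$$\alpha|F_{t_0}-F_0|\le a+\mathscr Mr_0+L\sum_{s<t_0}w_s\operatorname{osc}_{\rho_s/a}f_s.$$

Suppose next that $t_j<t_{j+1}$. Every $s\in[t_j,t_{j+1})$ belongs to $S_j$. This is clear for $s>t_j$, and follows from $\rho_{s+1}\le2\rho_s$ for $s=t_j$. Also, $g=r_{t_j}-r_{t_{j+1}}$ satisfies $\|g\|_*\le9\cdot8^j\lambda$. Lemma 6.2 with $h=0$ and $\eta=8^j\lambda/(2a_j)$ gives
$$\alpha|F_{t_{j+1}}-F_{t_j}|\le18a_j+L\sum_{t_j\le s<t_{j+1}}w_s\operatorname{osc}_{\rho_s/a_j}f_s.$$

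Stumps span a dense subspace of $L^2(\mu)$, so $\nabla C(\bar F)=0$ and $\alpha|F_0-\bar F|\le|r_0|\le\mathscr Mr_0$. Adding these bounds, we find a universal $K_0$ such that
$$\alpha\sup_t|F_t-\bar F|\le K_0a+2\mathscr Mr_0+LW\quad\text{almost everywhere}.$$
Inequality (1) with $G=F_0+r_0/L$ shows that $\|r_0\|^2\le2L\Delta_0$. Take $a=\alpha\varepsilon/(3K_0)$. Markov's inequality, applied to $(\mathscr Mr_0)^2$ and, using (5), to $W$, completes the proof. ∎

### 3.2 Several covariates

For stumps, the argument extends to any dimension if the covariates are not too dependent. The condition below holds for independent covariates, and for densities on a cube that are bounded away from zero and infinity.

**Theorem 3.2.** *Let $k=2$. Assume that $\mu$ has a density with values in $[1/A,A]$ with respect to the product of its marginals. Then, for both algorithms,*
$$\mu\Big(\sup_{t\ge T}|F_t-\bar F|>\varepsilon\Big)\le K\Delta_T/\varepsilon^2,$$
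*where $K$ depends only on $A,d,\alpha,L$. In particular, $F_t\to\bar F$ $\mu$-almost everywhere.*

*Proof.* Take $T=0$ and split $F_t-F_0$ as before. By (3) and (4),
$$\|F_{t_{j+1}}-F_{t_j}\|^2\le\frac4\alpha\sum_{s\in S_j}e_s\le K(6/7)^j\Delta_0.$$
Also $\|F_{t_0}-F_0\|^2\le K\Delta_0$. The norms of the pieces therefore add up to at most $K\sqrt{\Delta_0}$.

Write a piece $G=F_{s'}-F_s$ as $c+\sum_iG_i(x_i)$, where $G_i$ is the centered sum of the steps that cut coordinate $i$. These terms are orthogonal under the product measure, so $c^2+\sum_i\|G_i\|^2\le A\|G\|^2$. Conditioning (2) on the coordinate $X_i$ gives
$$\mathbb E(\theta\mid X_i)\,G_i=\mathbb E(r_s-r_{s'}\mid X_i)+h_i,\qquad|h_i|\le L\,\mathbb E(|G-G_i|\mid X_i)\le K\|G\|.$$
The correlation of $\mathbb E(r_s\mid X_i)$ with any element of $\mathscr D$ depending on $X_i$ alone is at most $\rho_s$. We may thus apply Lemma 6.2 in coordinate $i$ exactly as above, adding $h_i$ to $h$. Uniformly in $t$, the centered $i$-th component of $F_t-F_0$ is bounded by
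$$K\big(a+\sqrt{\Delta_0}+\mathscr M\,\mathbb E(r_0\mid X_i)+W_i\big),$$
where $W_i$ satisfies (5). The constant component is at most $K\sqrt{\Delta_0}$.

By (1), $\|\mathbb E(r_0\mid X_i)\|^2\le2L\Delta_0$. We may assume that $\sqrt{\Delta_0}/\varepsilon$ is small, the claim being trivial otherwise. Take for $a$ a small multiple of $\varepsilon$, and apply Markov's inequality to each component and to $(F_0-\bar F)^2$. ∎

A second sufficient condition involves only the speed of the algorithm.

**Theorem 3.3.** *Let $\mathscr D$ be any symmetric set of unit vectors, used with the step sizes of either algorithm. If*
$$\sum_{t\ge2}\frac{\log t}t\,\Delta_t<\infty,\tag{6}$$
*then $F_t\to\bar F$ $\mu$-almost everywhere.*

*Proof.* For a dyadic block $I$ of integers, let $t(I)$ be the first time in $I$ at which $\rho$ is smallest, and put $e(I)=\sum_{s\in I}e_s$. If $I'$ and $I''$ are the left and right halves of $I$, then $t(I)\in\{t(I'),t(I'')\}$, and
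$$\rho_{t(I')}\sum_{s\in I}w_s\le2e(I).$$
For Algorithm 1, this holds because $(w_s)$ is nonincreasing. For Algorithm 2, it follows from $\rho_{t(I')}w_s\le(e_{t(I')}+e_s)/2$. By (3), $\|F_{t(I'')}-F_{t(I')}\|^2\le4e(I)/\alpha$.

Each $t\in I_j=[2^j,2^{j+1})$ is reached from $t(I_j)$ by at most one such increment at each of $j$ levels. Bounding the largest increment of a level by the square root of the sum of squares, we get
$$\Big\|\max_{t\in I_j}|F_t-\bar F|\Big\|\le\sqrt{2\Delta_{2^j}/\alpha}+j\sqrt{8(\Delta_{2^j}-\Delta_{2^{j+1}})/\alpha}.$$
Summation by parts bounds the sum of the squares of these norms by $K\sum_j(j+1)\Delta_{2^j}$, which is finite under (6). Hence the maxima tend to zero almost everywhere. ∎

For general $\mathscr D$, condition (6) is sharp. If $c_t$ decreases and $\sum c_t^2\log^2t=\infty$, there is an orthonormal system for which $\sum c_t\varphi_t$ diverges almost everywhere (Tandori, 1957). When $\sum c_t^2<\infty$, its partial sums are the least squares iterates for $\mathscr D=\{\pm\varphi_t\}$ and $\nu=1$.

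**Corollary 3.1.** *Let $\mu$ be any distribution on $[0,1]^d$, and let $k\ge d+1$. If $\bar F$ is Hölder continuous, both algorithms converge $\mu$-almost everywhere.*

*Proof.* Let $\beta$ be the Hölder exponent, and approximate $\bar F$ by a function $u$ that is constant on each of $N^d$ equal cubes. Then $C(u)-C(\bar F)\le KN^{-2\beta}$. The indicator of a cube is a signed sum of $2^d$ indicators of orthants, and each orthant is a leaf of a tree, so $\|u\|_{\mathscr D}\le KN^d$. By Lemma 6.1, $\Delta_t$ decays like a power of $t$. ∎

## 4 Almost everywhere divergence

Theorem 3.1 does not extend to the plane, and continuity is not enough in Corollary 3.1. From now on, except in Section 6, the loss is least squares and $K$ depends only on $d$ and $k$.

**Theorem 4.1.** *Let $d\ge2$. There is a distribution on $[0,1]^d\times\{-1,1\}$, with a continuous regression function $F^\star(x)=\mathbb E(Y\mid X=x)$, that has the following property. For both algorithms, every $k\ge2$ and every value of $w_{-1}$ or $\nu$, one has $\|F_t-F^\star\|\to0$, but*
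$$\limsup_{t\to\infty}F_t(x)=+\infty\quad\text{and}\quad\liminf_{t\to\infty}F_t(x)=-\infty\qquad\text{for }\mu\text{-almost every }x.$$
*If $d\ge3$, the continuity of $F^\star$ can be replaced by the requirement that $X$ have a density.*

In particular, the predicted label changes infinitely often at almost every point. We do not know whether divergence can occur for the uniform distribution with $k\ge3$.

The proof does not follow the individual greedy choices. We build a series for $F^\star$ in which each partial sum is much easier for trees to represent than its remainder is for trees to detect. The algorithm must then pause near every partial sum, and we arrange for these sums to be unbounded.

### 4.1 The distribution

For $j\ge1$, put
$$m_j=32^j,\qquad\Gamma_j=4^{m_j},\qquad\delta_j=\exp(-\Gamma_j^4).$$

**Proposition 4.1.** *Let $d\ge2$. There are a law $\mu$ on $[0,1]^d$ with atomless marginals, a continuous $F^\star$ with $|F^\star|\le1$, functions $u_{j,s}$ and integers $M_{j,s}\ge1/\delta_j$, indexed by $j\ge1$ and $1\le s<2^{m_j}$, such that:*

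*(i) $u_{j,s}$ is a sum of $d$ step functions of one coordinate, each with at most $M_{j,s}$ steps. These functions, and $1+|u_{j,s}|$, are bounded by $\Gamma_j$.*

*(ii) $|\int_R(F^\star-u_{j,s})\,d\mu|\le\delta_j/M_{j,s}$ for every rectangle $R$.*

*(iii) Almost everywhere, $\limsup_j\max_su_{j,s}=+\infty$ and $\liminf_j\min_su_{j,s}=-\infty$.*

*(iv) For $s=2^{m_j}-1$, $|F^\star-u_{j,s}|\le2^{-j}$ almost everywhere.*

*If $d\ge3$, the continuity of $F^\star$ can be replaced by the absolute continuity of $\mu$.*

The construction rests on an additive representation of the Haar system. Fix $m\ge1$. Let $\omega=(\sigma_1,\dots,\sigma_m,\tau_1,\dots,\tau_m,\zeta)$ consist of independent uniform signs, and put $\pi_i=\sigma_i\tau_i$. Let $\ell$ be the largest $i$ with $\tau_i\ne\zeta$, with $\ell=0$ if there is none, and set $\sigma_0=1$. Define
$$E=(\sigma,\tau),\qquad V^\circ=(\ell,\sigma_1,\dots,\sigma_{\ell-1},\tau_1,\dots,\tau_{\ell-1}),\qquad V=(V^\circ,\sigma_\ell).$$
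One may picture $E$ as an edge of a diamond graph and $V$ as one of its ends. The pair $(V,E)$ determines $\omega$, since $\zeta=\tau_m$ exactly when $\ell<m$.

If $\ell\ge1$, the *label* of $V^\circ$ is the word $(\pi_1,\dots,\pi_{\ell-1})$. If $\ell=0$, there is no label. For a word $p\in\{-1,1\}^{i-1}$ with $1\le i\le m$, let
$$\chi_p=\mathbf 1[(\pi_1,\dots,\pi_{i-1})=p],\qquad g_p=\zeta\pi_i\chi_p.$$

**Lemma 4.1.** *One has $g_p=a_p(V)+b_p(E)$, with $|a_p|,|b_p|\le2^m$. Unless $V^\circ$ has label $p$, the value $a_p(V)$ depends only on $V^\circ$. Moreover,*
$$\mathbb E(g_p\mid E)=0,\qquad\mathbb E(g_p\mid V)=-\sigma_\ell\,\mathbf 1[V^\circ\text{ has label }p].$$

*Proof.* Let $z=\zeta+\sum_{h=i}^m\tau_h2^{m-h}$. Then $|z|=\tau_iz\le2^{m-i+1}$. Put
$$a_p=\sigma_i\chi_p\,(|z|-2^{m-i+1}).$$
The term containing $\zeta$ is $g_p$. Hence $b_p=g_p-a_p=-\mathbb E(a_p\mid E)$ is a function of $E$, and both bounds hold.

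If $\ell<i$, then $|z|=2^{m-i+1}$ and $a_p=0$. If $\ell\ge i$, then $z=\sum_{i\le h<\ell}\tau_h2^{m-h}$. So $a_p$ is a function of $V^\circ$ when $\ell>i$, and equals $-2^{m-i+1}\sigma_\ell\chi_p$ when $\ell=i$.

The sign $\zeta$ is independent of $E$, so $\mathbb E(g_p\mid E)=0$. Given $V$, the signs $\zeta,\sigma_{\ell+1},\dots,\sigma_m$ are independent and uniform. If $\ell<i$, averaging $g_p$ over $\sigma_i$ gives zero. If $\ell>i$, averaging over $\zeta$ gives zero. If $\ell=i$, then $\tau_i=-\zeta$ and $g_p=-\sigma_\ell\chi_p$. ∎

*Proof of Proposition 4.1.* **The series.** For each *generation* $j$, take an independent copy $\omega_j$ of $\omega$ with $m=m_j$. We omit the index $j$ where possible. Define the position of a word $p$ as $\sum_ip(i)2^{-i}$, and list the words of length less than $m$ as $p_1,\dots,p_{2^m-1}$ by increasing position. Let $c_p=1$ if all partial sums of the letters of $p$ lie in $(-8^j,8^j)$, and $c_p=0$ otherwise. Set
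$$G_{j,s}=\sum_{h\le s}c_{p_h}g_{p_h},\qquad G_j=G_{j,2^m-1}.$$
Let $T$ be the first $i$ with $|\pi_1+\dots+\pi_i|=8^j$, or $m$ if there is none. Then $G_j=\zeta(\pi_1+\dots+\pi_T)$, so $|G_j|\le8^j$. Define
$$F^\star=\sum_{j\ge1}16^{-j}G_j,\qquad u_{j,s}=\sum_{h<j}16^{-h}G_h+16^{-j}G_{j,s}.$$
The first series converges uniformly, $|F^\star|\le1$, and (iv) holds.

The prefix $(\pi_1,\dots,\pi_{i-1})$ has a smaller position than $(\pi_1,\dots,\pi_m)$ exactly when $\pi_i=1$. If $s$ is the number of listed words with a smaller position than $(\pi_1,\dots,\pi_m)$, it follows that
$$\zeta G_{j,s}=\#\{i\le T:\pi_i=1\}\ge(T-8^j)/2.$$
By Kolmogorov's inequality, $\mathbb P(T<m)\le m/64^j=2^{-j}$. Almost surely, therefore, $\max_s\zeta_ju_{j,s}\ge2^j/4-1$ for all large $j$. Since $\zeta_j$ takes both values infinitely often, (iii) holds.

**The coordinates.** Each generation contributes one digit to each of $X_1$ and $X_2$. Suppose that the first $j-1$ digits are defined, and let $\Pi$ be the largest number of values that their string takes in any one coordinate, with $\Pi=1$ for $j=1$. Put
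$$N=\lceil160\,\Pi\Gamma/\delta\rceil,\qquad D=N^{2^m},\qquad M_{j,s}=2\Pi\Gamma DN^s.$$
Given $\omega$, let $J$ be uniform on $\{1,\dots,N^s\}$ if the label is $p_s$, and let $J=1$ if $\ell=0$. Let $U_1,U_2$ be uniform on $\{1,\dots,D\}$ and independent of each other and of $(\omega,J)$. Different generations are independent. The digits are
$$Z_1=(U_1,V^\circ,J,\sigma_\ell),\qquad Z_2=(U_2,E).$$
Their values are ordered lexicographically, with any orders on the values of $V^\circ$ and $E$.

In each coordinate, number the values of digit $j$ as $0,\dots,P_j-1$, and send the digit sequence $(z_j)$ to $\sum_j2z_j/\prod_{h\le j}(2P_h)$. This map is increasing for the lexicographic order and is a homeomorphism onto a compact subset of $[0,1]$. It defines $X_1$ and $X_2$, whose laws are atomless. Any further coordinates are independent and uniform.

Each $\omega_j$ is a locally constant function on the compact support of $X$. Hence $F^\star$ is continuous there, and it extends continuously to $[0,1]^d$ with the same bound.

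**Property (i).** By Lemma 4.1, $u_{j,s}$ is a function of $X_1$ plus a function of $X_2$, each bounded by $\sum_{h\le j}16^{-h}4^{m_h}\le\Gamma/15$. Both $V^\circ$ and $E$ take at most $\Gamma$ values. The second function thus has at most $\Pi D\Gamma$ steps. Fixing the earlier digits and $(U_1,V^\circ)$ divides the first axis into at most $\Pi D\Gamma$ intervals. On each of them the first function is constant, unless the label is among $p_1,\dots,p_s$, in which case it has at most $2N^s$ steps.

**Property (ii).** We first show that, for every rectangle $R$,
$$\Big|\int_Rg_{p_s}\,d\mu\Big|\le\frac{40}{DN^s}.\tag{7}$$
The coordinates beyond the second play no role. Given the other generations, a lower quadrant becomes an event $\{Z_1\le z_1,Z_2\le z_2\}$, or is empty. Write $Z_i=(U_i,Z_i')$ and $z_i=(n_i,z_i')$, and expand the product of the two indicators
$$\mathbf 1[Z_i\le z_i]=\mathbf 1[U_i<n_i]+\mathbf 1[U_i=n_i]\,\mathbf 1[Z_i'\le z_i'].$$
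Integrate the four terms against $g_{p_s}$. The term with two equalities contributes at most $D^{-2}$. The two terms with $U_1<n_1$ vanish, because $\mathbb E(g_{p_s}\mid E)=0$. The last term is at most $D^{-1}|\mathbb Eg_{p_s}\mathbf 1[Z_1'\le z_1']|$. By Lemma 4.1, only values of $Z_1'$ with label $p_s$ contribute here, and consecutive values with the same $(V^\circ,J)$ cancel. At most one is left unpaired, and it has probability at most $N^{-s}$.

A rectangle is a signed sum of four quadrants, and $D\ge N^s$. This proves (7), even with $8$ in place of $40$.

From $(j,s)$ to the next index in lexicographic order, $DN^s$ is multiplied by at least $N_j\ge2$. This includes a change of generation, because $D_{j+1}\ge N_{j+1}\ge D_j$. Summing (7) over all later terms gives
$$\Big|\int_R(F^\star-u_{j,s})\,d\mu\Big|\le\frac{80}{DN^{s+1}}\le\frac\delta{M_{j,s}}.$$

**A density when $d\ge3$.** Give generation $j$ an independent Bernoulli switch $O$ with mean $\eta_j=(j+1)^{-2}$. When $O=0$, replace $Z_1'$ and $Z_2'$ by a new smallest symbol. Add a third digit $Z_3=(U_3,\omega)$, with $U_3$ another independent copy of $U_1$, and replace $g_p$ by
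$$\tilde g_p=(O-\eta_j)g_p=Oa_p(V)+Ob_p(E)-\eta_jg_p(\omega).$$
This is a sum of functions of the three digits, and the counts in (i) remain valid. The conditional mean of $\tilde g_p$ is zero given $Z_2'$, zero given $\omega$, and $(1-\eta_j)O\,\mathbb E(g_p\mid V)$ given $Z_1'$. The same expansion now bounds its integral over an orthant by $1/(DN^s)+4/D^2$. A rectangle is a signed sum of eight orthants, so (7) and (ii) hold. Property (iv) is unchanged. Almost surely $O=0$ in all late generations, and $\eta_j2^j\to\infty$, so (iii) holds as well.

Condition on the digits of the first $j$ generations and on all later switches being zero. The coordinates are then independent, and each follows its marginal law conditioned on an event of positive probability. Countably many such conditioning events cover almost all outcomes. Thus $\mu$ is absolutely continuous with respect to the product of its marginals. Applying to each coordinate its distribution function preserves (i)–(iv) and gives $X$ a density. ∎

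### 4.2 The behavior of the iterates

Fix $(j,s)$ and write $u,M,\Gamma,\delta$ for the corresponding objects. Put $B=2d\Gamma\sqrt M$ for Algorithm 2 with $k\ge3$, and $B=2d\Gamma M$ otherwise. The *plateau* of $u$ is the interval $[\Gamma^6B^2,\Gamma^8B^2]$. The next lemma is stated for a general law, so that it can also be applied to a sample.

**Lemma 4.2.** *Run either algorithm under a law on $[0,1]^d\times\{-1,1\}$ such that, for some $\gamma\ge0$ and every rectangle $R$,*
$$|\mathbb E(Y-u(X))\mathbf 1_R(X)|\le\delta/M+\gamma\sqrt{\mu(R)}.\tag{8}$$
*If $j$ exceeds a threshold depending only on $w_{-1}$ or $\nu$, then, for every $t$ in the plateau,*
$$\|F_t-u\|^2\le K\big(1/\Gamma+\gamma\sqrt t\big).$$

*Proof.* Put $v=Y-u(X)$, so that $|v|\le\Gamma$. We extend $\|\cdot\|_*$ to functions of $(X,Y)$ by $\|v\|_*=\sup_{f\in\mathscr D}\mathbb Evf(X)$. Since $\sum w_t^2\le\sum e_t\le2C(0)=1$, we have $\|F_t\|_{\mathscr D}\le\sqrt t$. Also,
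$$\tfrac12\|F_t-u\|^2=C(F_t)-C(u)+\mathbb Ev\,(F_t-u)(X).$$
For any decomposition $v=v'+v''$, it follows that
$$\tfrac14\|F_t-u\|^2\le C(F_t)-C(u)+\big(\|u\|_{\mathscr D}+\sqrt t\big)\|v'\|_*+\mathbb Ev''^2.\tag{9}$$

A slab $S=\{x:x_i\in I\}$, with $I$ an interval, always satisfies $\|\mathbf 1_S\|_{\mathscr D}\le2$. For Algorithm 2 with $k\ge3$, it satisfies $\|\mathbf 1_S\|_{\mathscr D}\le\sqrt{\mu(S)}$. Property (i) and the Cauchy–Schwarz inequality give $\|u\|_{\mathscr D}\le B$. By Lemma 6.1, $C(F_t)-C(u)\le1/\Gamma$ on the plateau when $j$ is large.

We claim that $v$ can be decomposed so that
$$\|v'\|_*\le K\big(\gamma+\Gamma^2\sqrt\delta/B\big),\qquad\mathbb Ev''^2\le K\Gamma^2\delta.\tag{10}$$
For Algorithm 1, take $v'=v$. Then (8) gives $\|v\|_*\le k(\delta/M+\gamma)$. For Algorithm 2, the Cauchy–Schwarz inequality over the leaves gives
$$\|v'\|_*\le\sqrt k\,\sup_R\frac{|\mathbb Ev'\mathbf 1_R|}{\sqrt{\mu(R)}},$$
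where $R$ ranges over the possible leaves of positive mass.

If $k\ge3$, take $v'=v$. By (8) and the bound $|\mathbb Ev\mathbf 1_R|\le\Gamma\mu(R)$, the supremum is at most $\gamma+\sqrt{\Gamma\delta/M}$.

If $k=2$, let $Q$ be the closed rectangle bounded by the marginal quantiles of orders $\delta$ and $1-\delta$, and take $v'=v\mathbf 1_Q$. Then $\mathbb Ev''^2\le2d\delta\Gamma^2$. A leaf $R$ of a stump that meets $Q$ has mass at least $\delta$. Applying (8) to $R\cap Q$ bounds the supremum by $\gamma+\sqrt\delta/M$. This proves (10) in every case.

On the plateau, $B\le\sqrt t\le\Gamma^4B$. Insert (10) in (9) and use $\Gamma^6\sqrt\delta\le1/\Gamma$. ∎

*Proof of Theorem 4.1.* Take $\mu$ and $F^\star$ from Proposition 4.1, and let $Y\in\{-1,1\}$ have conditional mean $F^\star(X)$. By (i) and (iv), $F^\star$ lies in the closed span of the stumps. Thus $\bar F=F^\star$ and $\|F_t-F^\star\|\to0$.

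By (ii), condition (8) holds with $\gamma=0$. Choose a time $t_{j,s}$ in each plateau. For $j_0$ large enough,
$$\sum_{j\ge j_0}\sum_s\|F_{t_{j,s}}-u_{j,s}\|^2\le K\sum_j2^{m_j}/\Gamma_j<\infty.$$
Hence $\max_s|F_{t_{j,s}}-u_{j,s}|\to0$ almost everywhere, and (iii) gives the result. ∎

## 5 Large sample properties

Nearest neighbor and kernel estimates, with the usual tuning, converge in probability to the regression function at $\mu$-almost every point, for every distribution with $\mathbb E|Y|<\infty$ (Devroye, 1981). Early-stopped boosting does not share this property. Let $\hat F_n$ be iterate number $t_n$ of either algorithm, run under the empirical measure of $n$ independent copies of $(X,Y)$. The parameters $k$ and $w_{-1}$ or $\nu$ are fixed, and ties are broken measurably.

**Theorem 5.1.** *Let $(X,Y)$ have either distribution constructed for Theorem 4.1. Assume that $t_n\to\infty$, that $t_{n+1}/t_n$ is bounded, and that $t_n=O(n/\log^2n)$. Then, almost surely, $\hat F_n\to F^\star$ in $\mu$-measure. However, for $\mu$-almost every $x$, there are two deterministic sequences of sample sizes along which $\hat F_n(x)$ tends almost surely to $+\infty$ and to $-\infty$, respectively.*

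Thus $\hat F_n(x)$ is not even bounded in probability. The distribution does not depend on the stopping sequence, and the theorem covers $t_n=\lceil n^a\rceil$ for every $0<a<1$.

*Proof.* The ratio between the endpoints of a plateau is $\Gamma_j^2$. For all large $j$ and all $s$, there is therefore a sample size $n=n_{j,s}$ with $t_n$ in the plateau of $u=u_{j,s}$. It satisfies $n\ge t_n\ge M_{j,s}\ge\exp(\Gamma_j^4)$, whence
$$\sqrt{t_n\log n/n}\le K/\sqrt{\log n}\le K/\Gamma_j^2,$$
where $K$ now also depends on $(t_n)$.

Apply technical Lemma 6.3 with $v=Y-u(X)$ and $\eta=1$. On the event of that lemma, (ii) shows that the empirical measure satisfies (8) with $\gamma=K\Gamma_j\sqrt{\log n/n}$. By Lemma 4.2, the empirical mean of $(\hat F_n-u)^2$ is at most $K/\Gamma_j$. The second part of Lemma 6.3 then yields
$$\mathbb E\,\mu\big(|\hat F_{n_{j,s}}-u_{j,s}|>1\big)\le K/\Gamma_j.$$
These bounds are summable over $(j,s)$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $x$ we have, almost surely, $\max_s|\hat F_{n_{j,s}}(x)-u_{j,s}(x)|\le1$ for all large $j$. The numbers $u_{j,s}(x)$ are deterministic, so (iii) proves the divergence.

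For convergence in measure, fix $j$ and take $u$ as in (iv). Use (9) under the empirical measure, with $v'=Y-F^\star(X)$ and $v''=(F^\star-u)(X)$. By Lemma 6.3, $\|v'\|_*=O(\sqrt{\log n/n})$ almost surely. Together with Lemma 6.1, this bounds the upper limit of the empirical mean of $(\hat F_n-u)^2$ by $4^{1-j}$. Lemma 6.3 now gives, for each $\eta>0$,
$$\limsup_n\mu(|\hat F_n-u|>\eta)\le4^{1-j}/\eta^2\quad\text{almost surely}.$$
It remains to let $j\to\infty$. ∎

## 6 Some technical lemmas

The first lemma is the argument of DeVore and Temlyakov (1996), adapted to the two algorithms. Put $\kappa=\min(w_{-1},1/(2L))$ for Algorithm 1 and $\kappa=\nu$ for Algorithm 2.

**Lemma 6.1.** *Let $B\ge\max(1,\|u\|_{\mathscr D})$ and $0<\varepsilon\le1$. If $t\ge C(0)^4B^2/(\kappa\varepsilon^5)$, then $C(F_t)\le C(u)+\varepsilon$.*

*Proof.* Put $z_s=C(F_s)-C(u)$ and $b_s=B+\sum_{i<s}w_i$, and suppose that $z_t>\varepsilon$. For $s\le t$, convexity gives
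$$\varepsilon<z_s\le\langle r_s,u-F_s\rangle\le\rho_sb_s.$$
Since $(b_s)$ is nondecreasing, both algorithms have $w_s\ge\kappa\varepsilon/b_s$. Hence $b_t^2\ge2\kappa\varepsilon t$. On the other hand, by Lemma 2.1,
$$z_{s+1}\le z_s\Big(1-\frac{w_s}{2b_s}\Big)\le z_s\sqrt{b_s/b_{s+1}}.$$
So $\varepsilon<C(0)\sqrt{B/b_t}$, that is, $b_t^2<C(0)^4B^2/\varepsilon^4$. This contradicts the choice of $t$. ∎

In the next lemma, $d=1$, and functions of $X$ are carried to $(0,1)$ by the quantile function.

**Lemma 6.2.** *For $f\in\mathscr D$ and $\eta>0$, there are functions $\operatorname{osc}_\eta f\ge0$ on $(0,1)$, nondecreasing in $\eta$ and satisfying $\int_0^1\operatorname{osc}_\eta f\le12k\eta$, with the following property. Let $G$ be a finite sum $\sum w_sf_s$ with $w_s\ge0$ and $f_s\in\mathscr D$, or such a sum minus its mean. If $\theta G=g+h$, where $\alpha\le\theta\le L$ and $g,h\in L^2(\mu)$, then*
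$$\alpha|G|\le\frac{\|g\|_*}\eta+\mathscr Mh+L\sum_sw_s\operatorname{osc}_\eta f_s\quad\text{almost everywhere}.$$

*Proof.* Suppose first that $\eta\le1/4$. For $x\le1/2$, let $I_\eta(x)=[x,y]$, where

- (a) $y=x+\eta$ for Algorithm 1;
- (b) $y=x+\eta^2$ for Algorithm 2 with $k\ge3$;
- (c) $\sqrt y=\sqrt x+\eta$ for Algorithm 2 with $k=2$.

In each case $y<15/16$. For $x>1/2$, use the mirror image of this definition. We claim that
$$\Big|\int_x^yg\Big|\le\|g\|_*\,\Phi(x,y),$$
where $\Phi$ equals $1$, $\sqrt{y-x}$ and $\sqrt x+\sqrt y$ in the three cases.

Suppose that $x$ and $y$ correspond to cuts. In case (a), the indicator of $[x,y]$ is half the difference of two elements of $\mathscr D$. In case (b) it is itself a tree. In case (c) it is a difference of stumps of norms $\sqrt y$ and $\sqrt x$. This gives the claim. Any other point lies inside the interval representing an atom, where the primitive of $g$ is affine. Round $x$ and $y$ at random to the ends of their intervals, preserving their means and their order. The claim then follows from the concavity of $\Phi$.

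In all cases $\Phi(x,y)=(y-x)/\eta$. The average of $g$ on $I_\eta(x)$ is therefore at most $\|g\|_*/\eta$ in absolute value. Define
$$\operatorname{osc}_\eta f(x)=\sup_{0<\eta'\le\eta}\frac1{|I_{\eta'}(x)|}\int_{I_{\eta'}(x)}|f(z)-f(x)|\,dz.$$
Averaging the identity $\theta(z)G(x)=g(z)+h(z)+\theta(z)(G(x)-G(z))$ over $z\in I_\eta(x)$ gives the required inequality.

We now bound the integral of $\operatorname{osc}_\eta f$ over $(0,1/2]$.

(a) The function is at most $2$, and it vanishes unless $I_\eta(x)$ contains a cut. Its integral is at most $2k\eta$.

(b) Write $f=\sum_J\beta_J\mathbf 1_J$, with $\sum\beta_J^2|J|=1$. The points of $J$ contribute at most $\min(|J|,\eta^2)\le\eta\sqrt{|J|}$ to the integral of $\operatorname{osc}_\eta\mathbf 1_J$. At distance $z\le\eta^2$ to the left of $J$, this function is at most $\min(1,|J|/z)\le\sqrt{|J|/z}$, and elsewhere it vanishes. The integral for $f$ is thus at most $3\eta\sum|\beta_J|\sqrt{|J|}\le3\sqrt k\,\eta$.

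(c) A stump of norm one with a cut at $z$ has a jump of at most $1/\sqrt{z(1-z)}$. If $z\in I_\eta(x)$, then $z<15/16$ and $\sqrt z-\eta\le\sqrt x\le\sqrt z$. These points $x$ have measure at most $2\eta\sqrt z$, so the integral is at most $8\eta$.

By symmetry, the integral over $(0,1)$ is at most $8k\eta$ in every case.

Finally, for $\eta>1/4$, set $\operatorname{osc}_\eta f=\operatorname{osc}_{1/4}f+|f|+1$. Its integral is at most $2k+2\le12k\eta$, and the inequality follows from $|G|\le\sum w_s(|f_s|+1)$. ∎

The last lemma collects two standard estimates. We write $\mathbb E_n$ and $\mu_n$ for the empirical mean and the empirical law of $X$.

**Lemma 6.3.** *Assume that $\mu$ has atomless marginals. Fix a function $u$ of $X$, a function $v$ of $(X,Y)$ with $|v|\le\Gamma$, a number $\eta>0$, and integers $t\ge1$ and $n\ge2$. With probability at least $1-n^{-2}$, every rectangle $R$ and every sum $F$ of $t$ trees satisfy*
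$$|\mathbb E_nv\mathbf 1_R|\le|\mathbb Ev\mathbf 1_R|+K\Gamma\sqrt{\mu_n(R)\log n/n},$$
$$\mu(|F-u|>\eta)\le\mu_n(|F-u|>\eta)+K\sqrt{t\log n/n},$$
*where $K$ depends only on $d$ and $k$.*

*Proof.* Put $\varrho=\log n/n$, and cut each axis into $n$ intervals of probability $1/n$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-2}/2$,
$$|(\mathbb E_n-\mathbb E)h\mathbf 1_R|\le K\big(\sqrt{\mu(R)\varrho}+\varrho\big)$$
for $h\in\{1,v/\Gamma\}$ and all of the at most $n^{2d}$ rectangles of this grid. In particular, each elementary slab has empirical mass at most $K\varrho$. Any rectangle contains a grid rectangle, possibly empty, from which it differs only within $2d$ such slabs. The bound therefore extends to all rectangles.

Taking $h=1$ gives $\mu(R)\le2\mu_n(R)+K\varrho$. The first claim follows when $\mu_n(R)\ge\varrho$. Otherwise, it follows from $|\mathbb E_nv\mathbf 1_R|\le\Gamma\mu_n(R)$.

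For the second claim, $F$ is a linear combination of $kt$ indicators of rectangles. On $n$ points, these rectangles have at most $(n+1)^{2dkt}$ joint traces. Given the traces, the trace of $\{|F-u|>\eta\}$ is determined by the signs of $2n$ affine functions of the $kt$ coefficients, and there are at most $(4n+1)^{kt}$ sign patterns. These sets thus have a shatter coefficient $\mathscr S\le n^{Kt}$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a uniform deviation larger than $z$ by $8\mathscr Se^{-nz^2/32}$. Taking $z=K\sqrt{t\varrho}$ completes the proof. ∎
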